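# Sharp Resolution Limits of Variable Selection and Amalgamation for Compositional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amalgamation reduces a composition by adding up groups of its parts, and supervised methods search for the grouping that is most informative about a response. A response can, however, depend on the composition and yet be independent of every low-dimensional amalgamation. We determine how large this hidden dependence can be. Consider two distributions on the $d$-dimensional simplex that no reduction to dimension $m\le d/2$ can distinguish. If the reductions select $m$ variables and pool the rest, the largest possible Wasserstein distance between the distributions has order $m^{-1/2}$ in the Euclidean metric and order $1$ in the Bray–Curtis metric. If all amalgamations are allowed, the orders are $m^{-3/2}$ and $\min\{1,\log(d/m)/m\}$. All four rates are sharp up to universal constants. Thus a fixed Bray–Curtis accuracy takes about $\log d$ amalgamated parts, but more than $d/2$ selected variables. When the data contain many zeros, $d$ is replaced by the expected number of nonzero parts. As an application, we bound how far a reduction is from being sufficient when no extension of it improves the kernel conditional covariance criterion.

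## 1. Introduction

A composition records how a whole is divided among $d+1$ parts, such as the microbial taxa in a sample. It is a point of the simplex

$$\Delta^d=\Big\{x\in[0,1]^{d+1}\ \Big|\ x_0+\cdots+x_d=1\Big\}.$$

In microbiome studies $d$ is large and most entries are zero. Amalgamation (Aitchison, 1982) suits such data, because it returns a shorter composition and takes no logarithms.

Park et al. (2023) base a method of sufficient dimension reduction (SDR) on this operation. They keep $m$ variables, pool all the others, and choose the kept variables by minimizing the trace of a conditional covariance operator. They prove that the empirical minimum converges to the population minimum, and they suggest enlarging the search to all amalgamations.

A consistency result of this kind compares an estimator with the best member of its search space. It does not say what the search space as a whole can detect. If every candidate has the same distribution in a disease group and a control group, then all candidates are useless for predicting the disease, whatever the sample size. How different can the two groups be in that case? And how much is gained by passing from variable selection to arbitrary amalgamations?

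### 1.1. Our Contributions

We define the *resolution* of a family of reductions as the largest Wasserstein distance between two distributions that the family cannot distinguish. Theorem 3 determines it, up to universal constants and for all $d\ge 2m$, for three families: variable selections, amalgamations of consecutive parts, and all amalgamations. The first two have the same order of resolution. The third is finer by a factor of $m$ in the Euclidean metric. In the Bray–Curtis metric it reaches a fixed accuracy with exponentially fewer parts. Theorem 4 shows that zeros improve the latter rate, and by exactly how much.

For the upper bounds, we perturb the composition slightly, in such a way that the amalgamations determine the whole law of the perturbed vector. The main lower bound uses random communities whose abundances range over many scales. Their amalgamations have rational Laplace transforms, which are forced to be linearly dependent.

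Two consequences follow. Corollary 9 bounds the sufficiency gap of a reduction at which forward search stops. Corollary 10 gives the exact order of approximation of Lipschitz functions by sums of amalgamation models.

### 1.2. Related Works

**Dimension reduction for compositional data.** Greenacre (2020) and Quinn & Erb (2020) choose amalgamations from data. Park et al. (2025) replace amalgamations by column-stochastic matrices and estimate a central compositional subspace. Bhaduri et al. (2025) give conditions for a unique nontrivial Markov boundary. These works define or estimate a good reduction. We study what all reductions of a given size miss, a question that to our knowledge has not been considered for amalgamation.

**Recovering distributions from projections.** All linear projections together determine a distribution (Cramér & Wold, 1936), and Bobkov & Götze (2024) quantify this in Wasserstein distance. The closest precedent for our question is Klebanov & Rachev (1996), who bound the distance between laws that share finitely many projections. The dual problem is approximation by ridge functions (Pinkus, 2015). Maiorov (1999) and Geuchen et al. (2024) obtain sharp rates for it, with freely chosen projections and with constants that depend on the dimension. Here the projections are prescribed, and the dependence on the dimension is the main issue.

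**Moment matching.** A theorem of Kleitman and Lovász (see Lovász, 1994) implies that amalgamations determine all moments up to order about $m^2/2$. Section 4.1 explains what follows from this, and why those moments alone cannot give our rates.

## 2. Dependence Hidden from Amalgamation

A map $\sigma:\{0,\dots,d\}\to\{0,\dots,m\}$ defines the amalgamation

$$p_\sigma:\Delta^d\to\Delta^m,\qquad p_\sigma(x)_l=\sum_{j:\,\sigma(j)=l}x_j .$$

We consider three families of such maps.

- $\mathcal P_{\rm sel}$ consists of the selections $p_{\mathcal S}(x)=\big((x_j)_{j\in\mathcal S},\sum_{j\notin\mathcal S}x_j\big)$ with $|\mathcal S|=m$, as in Park et al. (2023).
- $\mathcal P_{\rm con}$ consists of the $p_\sigma$ with $\sigma$ nondecreasing. For a suitable order of the taxa, it includes every partition into at most $m+1$ clades of a given phylogenetic tree.
- $\mathcal P_{\rm all}$ consists of all the $p_\sigma$.

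A toy example shows that even the last family can miss a perfect signal. Let $Y\in\{0,1\}$ indicate a disease. Suppose that $X\in\Delta^2$ is a uniformly random cyclic shift of

$$(0,\tfrac13,\tfrac23)\ \text{ if }Y=0,\qquad (0,\tfrac23,\tfrac13)\ \text{ if }Y=1.$$

Then $X$ determines $Y$. Yet each coordinate is uniform on $\{0,\frac13,\frac23\}$ in both groups. Every amalgamation into two parts is a function of one coordinate, so it is independent of $Y$.

To measure the size of such examples, for $r\in\{1,2\}$ let

$$D_r(P,Q)=\inf\ \mathbb E\|X-X'\|_r ,$$

where the infimum is over couplings of $X\sim P$ and $X'\sim Q$. This is the $1$-Wasserstein distance for the $\ell_r$ norm. The $\ell_2$ distance is the one used by the Gaussian kernel, and the $\ell_1$ distance is twice the Bray–Curtis dissimilarity.

**Definition 1.** Two laws $P,Q$ on $\Delta^d$ are *$\mathcal P$-equivalent* if $p(X)$ has the same distribution under both for every $p\in\mathcal P$. The *resolution* of $\mathcal P$ is

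$$\rho_r(\mathcal P)=\sup\{D_r(P,Q)\mid P,Q\text{ are }\mathcal P\text{-equivalent}\}.$$

For a binary response, equivalence of the two class distributions means exactly that $Y\perp\!\!\!\perp p(X)$ for every $p\in\mathcal P$.

## 3. Sufficient Dimension Reduction with Kernels

A reduction $Z$ of $X$ is sufficient if $Y\perp\!\!\!\perp X\mid Z$. Let $k_{\mathcal Y}$ be a measurable kernel on the response space, with separable reproducing kernel Hilbert space $\mathcal H_{\mathcal Y}$ and $\mathbb E\,k_{\mathcal Y}(Y,Y)<\infty$. Every reduction below takes values in a compact set, which we equip with a universal kernel. We need only one property of the conditional covariance operator $\Sigma_{YY|Z}$.

**Proposition 2** (Fukumizu et al., 2009). *For every $g\in\mathcal H_{\mathcal Y}$,*

$$\langle g,\Sigma_{YY|Z}\,g\rangle=\mathbb E\big[\mathrm{Var}[g(Y)\mid Z]\big].$$

Put $\mu(x)=\mathbb E[k_{\mathcal Y}(Y,\cdot)\mid X=x]$. For a real response and the linear kernel, $\mu$ is the regression function. Suppose that $Z$ is a function of $Z'$, which is in turn a function of $X$. Summing over an orthonormal basis and using the law of total variance gives

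$$\mathrm{Tr}(\Sigma_{YY|Z})-\mathrm{Tr}(\Sigma_{YY|Z'})=\mathbb E\big\|\mathbb E[\mu(X)\mid Z']-\mathbb E[\mu(X)\mid Z]\big\|^2. \tag{1}$$

For $Z'=X$ we call this difference the *sufficiency gap* of $Z$. If $k_{\mathcal Y}$ is characteristic, the gap vanishes exactly when $Z$ is sufficient.

## 4. Main Results

Throughout, $m\ge1$ and $d\ge2m$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. All proofs are in the appendix.

### 4.1. Resolution of the Three Families

**Theorem 3.** *For $\mathcal P\in\{\mathcal P_{\rm sel},\mathcal P_{\rm con}\}$,*

$$\rho_2(\mathcal P)\asymp m^{-1/2},\qquad \rho_1(\mathcal P)\asymp1 .$$

*For the family of all amalgamations,*

$$\rho_2(\mathcal P_{\rm all})\asymp m^{-3/2},\qquad \rho_1(\mathcal P_{\rm all})\asymp\min\Big\{1,\frac{\log(d/m)}{m}\Big\}.$$

A Euclidean resolution $\delta$ therefore takes of order $\delta^{-2}$ selected variables, but only of order $\delta^{-2/3}$ amalgamated parts, however large $d$ is. For a small fixed Bray–Curtis resolution $\delta$ and large $d$, the necessary and sufficient number of amalgamated parts has order $\delta^{-1}\log d$. Selection and amalgamation into clades both need $m>d/2$.

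Write $\|x\|_0$ for the number of nonzero parts of $x$. For sparse compositions, this number takes the place of $d$.

**Theorem 4.** *Let $s$ be an integer with $2m<s\le d+1$. The supremum of $D_1(P,Q)$ over $\mathcal P_{\rm all}$-equivalent laws with $\mathbb E_P\|X\|_0\le s$ and $\mathbb E_Q\|X\|_0\le s$ has order*

$$\min\Big\{1,\frac{\log(s/m)}{m}\Big\}.$$

No assumption is made on where the zeros occur.

It is useful to compare these rates with moment matching. The Kleitman–Lovász theorem states that a polynomial vanishing on all vectors with at most $m+1$ distinct entries lies in the ideal generated by the Vandermonde determinants in $m+2$ variables. Applied to $\theta\mapsto\int(\theta^Tx)^k\,d(P-Q)$, it shows that $\mathcal P_{\rm all}$-equivalent laws share their moments up to order $L=\binom{m+2}2-1$. A multinomial sample of $L$ reads from $X$ then has the same law under $P$ and $Q$. This gives $D_2\le C/m$ and $D_1\le C\sqrt d/m$.

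Selections of $L$ variables also determine those moments. Hence, by the first part of Theorem 3, for $d\ge2L$ the moments alone cannot give better orders than $1/m$ and $1$.

### 4.2. Upper Bounds via Random Perturbation

Set $b=1/(\lfloor m/2\rfloor+1)$. Then $b\le2/m$, and at most $\lfloor m/2\rfloor$ parts of a composition exceed $b$. For a finite set $\Theta\subset[0,\infty)$, a *$\Theta$-channel* is a Markov kernel from $[0,b]$ to $[0,\infty)$ of the form

$$T(x,\cdot)=\sum_{\theta\in\Theta}e^{-\theta x}\nu_\theta, \tag{2}$$

where the $\nu_\theta$ are finite signed measures. Given $X$, define $\widetilde X$ as follows. Keep each $X_j>b$, and replace every other $X_j$ by an independent draw from $T(X_j,\cdot)$.

**Lemma 5.** *If $|\Theta|\le m/2+1$, then $\widetilde X$ has the same law under any two $\mathcal P_{\rm all}$-equivalent laws of $X$. If $\Theta=\{0\}$, the same holds for $\mathcal P_{\rm sel}$ and $\mathcal P_{\rm con}$.*

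The reason is that $\exp(-\sum_j\theta_jx_j)$ depends only on a few block sums when the $\theta_j$ take few values, even though it involves all the parts. The problem is thus reduced to designing an accurate channel in one variable with few exponents. Equally spaced exponents give the Euclidean rate. A union of dyadically scaled progressions gives the Bray–Curtis rate.

**Proposition 6.** *For each of the three families $\mathcal P$ and each $r\in\{1,2\}$, there is a Markov kernel $x\mapsto\widehat X$ from $\Delta^d$ to itself such that:*

*(i) any two $\mathcal P$-equivalent input laws give the same output law;*

*(ii) $\sup_x\mathbb E\|\widehat X-x\|_r$ is at most $C$ times the corresponding rate in Theorem 3.*

*Moreover, for $\mathcal P_{\rm all}$ and every $s\ge2m$, there is a kernel satisfying (i) and*

$$\mathbb E\|\widehat X-x\|_1\le C\Big(1+\frac{\|x\|_0}{s}\Big)\frac{\log(s/m)}m\qquad\text{for all }x. \tag{3}$$

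### 4.3. Lower Bounds via Linear Dependence

Apart from the logarithm, the lower bounds are attained by count data in which the two classes are separated by a margin.

**Proposition 7.** *Let $B=5000$ for $\mathcal P_{\rm sel}$ and $\mathcal P_{\rm con}$, and let $B=5000m$ for $\mathcal P_{\rm all}$. There are finitely supported equivalent laws $P,Q$ such that*

$$\|x-x'\|_1\ge\frac1B,\qquad\|x-x'\|_2\ge\frac1{B\sqrt{2m}}$$

*for all $x\in\operatorname{supp}P$ and $x'\in\operatorname{supp}Q$.*

The proof compares the number of lattice points with the number of linear constraints. Counting arguments of this kind are familiar in discrete tomography (Matoušek et al., 2008). The logarithm comes from a different construction, which treats all amalgamations through a single polynomial identity.

**Proposition 8.** *There is a universal constant $C_*$ such that, whenever $d\ge C_*m$,*

$$\rho_1(\mathcal P_{\rm all})\ge c\min\Big\{1,\frac{\log(d/m)}m\Big\}.$$

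### 4.4. Consequences for SDR and Prediction

Let $Z$ be an amalgamation of $X$ into any number of parts, possibly one. We say that $Z$ is *$\mathcal P$-stationary* if

$$\mathrm{Tr}(\Sigma_{YY|(Z,\,p(X))})=\mathrm{Tr}(\Sigma_{YY|Z})\qquad\text{for all }p\in\mathcal P .$$

When $Z$ is a selection and $\mathcal P=\mathcal P_{\rm sel}$, this says that adding up to $m$ variables cannot lower the population objective of Park et al. (2023).

**Corollary 9.** *Let $\mathcal P$ be one of the three families, and suppose that $\|\mu(x)-\mu(x')\|\le\Lambda\|x-x'\|_r$ on $\Delta^d$. Every $\mathcal P$-stationary $Z$ satisfies*

$$\mathrm{Tr}(\Sigma_{YY|Z})-\mathrm{Tr}(\Sigma_{YY|X})\le C\Lambda^2\rho_r(\mathcal P)^2 .$$

*For $r=2$ the order is attained. The largest possible gap has order $\Lambda^2/m$ for $\mathcal P_{\rm sel}$ and $\mathcal P_{\rm con}$, and order $\Lambda^2/m^3$ for $\mathcal P_{\rm all}$.*

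The distribution of $X$ is arbitrary here, and no low-dimensional sufficient reduction is assumed to exist.

Standard duality also turns Theorem 3 into a sharp approximation theorem for ensembles of models fitted to amalgamated data.

**Corollary 10.** *With $f$ ranging over the functions on $\Delta^d$ that are $1$-Lipschitz for $\|\cdot\|_r$,*

$$\sup_f\ \inf_{g_p\in C(\Delta^m)}\Big\|f-\sum_{p\in\mathcal P}g_p\circ p\Big\|_\infty=\tfrac12\,\rho_r(\mathcal P).$$

## 5. Conclusion and Future Works

We have determined how much dependence can escape all selections, all consecutive amalgamations, and all amalgamations of a given size. The results quantify the benefit of the larger search space suggested by Park et al. (2023). They also show that partitions into clades of a fixed tree do not provide this benefit in the worst case.

Our statements concern populations, and the constants have not been optimized. The lower bounds are obstructions at every sample size. The upper bounds assume exact equivalence or exact stationarity, so they do not say how many samples are needed to detect a difference, or how to find a detecting amalgamation efficiently. We also leave open whether the logarithm is needed in Corollary 9 for $r=1$. It is needed in Theorems 3 and 4 and in Corollary 10.

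# Appendix

## A. Proof of Results

### A.1. Proof of Lemma 5

Extend $T(x,\cdot)$ to $x\in[0,1]$ by formula (2), as a signed measure. Put

$$R(x,E)=\mathbf 1\{x>b\}\big(\mathbf 1_E(x)-T(x,E)\big).$$

For Borel sets $E_0,\dots,E_d$, the probability that $\widetilde X\in\prod_jE_j$ given $X=x$ is

$$\prod_j\big(R(x_j,E_j)+T(x_j,E_j)\big)=\sum_{\mathcal S\subseteq\{0,\dots,d\}}\ \prod_{j\in\mathcal S}R(x_j,E_j)\prod_{j\notin\mathcal S}T(x_j,E_j).$$

The terms with $|\mathcal S|>\lfloor m/2\rfloor$ vanish on $\Delta^d$. By (2), the remaining sum is a finite linear combination of functions

$$g\big((x_j)_{j\in\mathcal S}\big)\exp\Big(-\sum_{j\notin\mathcal S}\theta_jx_j\Big),\qquad|\mathcal S|\le m/2,\quad\theta_j\in\Theta, \tag{4}$$

with $g$ bounded and measurable.

Give each $j\in\mathcal S$ its own block, and group the other indices by the value of $\theta_j$. Then (4) is a function of an amalgamation with at most $m/2+|\Theta|\le m+1$ parts. If $\Theta=\{0\}$, it depends only on $(x_j)_{j\in\mathcal S}$. It is then a function of a selection, and also of a consecutive amalgamation, since isolating the indices in $\mathcal S$ takes at most $m$ cuts.

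In each case, equivalent laws give (4) the same expectation. The two laws of $\widetilde X$ therefore agree on rectangles, and so they are equal. □

### A.2. Proof of Proposition 6

For an integer $q\ge1$, consider the normalized Fejér kernel

$$F_q(\phi)=\Big(\frac{\sin q\phi}{q\sin\phi}\Big)^2=\frac1{q^2}\sum_{a,a'=1}^q\cos\big(2(a-a')\phi\big).$$

It is a polynomial of degree $q-1$ in $\sin^2\phi$. The two expressions, together with $|\sin a\phi|\le|a\sin\phi|$ for integers $a$, give

$$0\le F_q\le1,\qquad F_q(\phi)\sin^2\phi\le q^{-2},\qquad1-F_q(\phi)\le2q^2\sin^2\phi,\qquad\int_{-\pi/2}^{\pi/2}F_q=\frac\pi q. \tag{5}$$

In particular, $F_q(\phi)\ge1/2$ for $|\phi|\le1/(2q)$.

The next lemma is a version of the classical Jackson construction with interpolation at an endpoint; see DeVore & Lorentz (1993) for background.

**Lemma 11.** *There is a Markov kernel $t\mapsto\hat t$ on $[0,1]$ of the form $\sum_{a=0}^{4(q-1)}t^a\nu_a$, with finite signed measures $\nu_a$, such that $\mathbb E(\hat t-t)^2\le18^2\,t/q^2$.*

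*Proof.* Let $\zeta$ have density proportional to $F_q^3$ on $[-\pi/2,\pi/2]$. The normalizing integral is at least $1/(8q)$, so (5) yields

$$\mathbb E\sin^2\zeta\le8\pi/q^2,\qquad\mathbb E\sin^4\zeta\le8\pi/q^4 .$$

Write $t=\sin^2\phi$ with $\phi\in[0,\pi/2]$. With probability $F_q(\phi)$ set $\hat t=0$. Otherwise set $\hat t=\sin^2(\phi+\zeta)$.

By periodicity, $\Pr(\sin^2(\phi+\zeta)\in E)$ is a constant multiple of

$$\int_{-\pi/2}^{\pi/2}\mathbf 1_E(\sin^2\psi)\,F_q(\psi-\phi)^3\,d\psi .$$

Expand $F_q(\psi-\phi)^3$ in the functions $\cos(2a(\psi-\phi))$, $0\le a\le3(q-1)$. The terms that are odd in $\psi$ integrate to zero, and $\cos2a\phi$ is a polynomial of degree $a$ in $t$. Multiplication by $1-F_q(\phi)$ raises the degree by at most $q-1$. This gives the stated form.

Finally,

$$\big(\sin^2(\phi+\zeta)-t\big)^2=\sin^2\zeta\,\sin^2(2\phi+\zeta)\le8t\sin^2\zeta+2\sin^4\zeta .$$

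Using (5) again,

$$\mathbb E(\hat t-t)^2\le F_q(\phi)t^2+\frac{64\pi t}{q^2}+\big(1-F_q(\phi)\big)\frac{16\pi}{q^4}\le\frac{(1+96\pi)t}{q^2}\le\frac{18^2t}{q^2}.\qquad\square$$

To prove the proposition, it suffices to construct channels for which $\widetilde X$ has the required error. Indeed, for $r=2$ we let $\widehat X$ be the Euclidean projection of $\widetilde X$ onto $\Delta^d$. For $r=1$ we let $\widehat X=\widetilde X/\|\widetilde X\|_1$, or a fixed composition if $\widetilde X=0$. These maps at most double the distance to any $x\in\Delta^d$, and (i) follows from Lemma 5. A constant kernel handles every case in which the rate is $1$.

**Selections and consecutive amalgamations, $r=2$.** Take $\Theta=\{0\}$ and $T(x,\cdot)=\delta_0$. Then

$$\|\widetilde X-x\|_2^2=\sum_{j:\,x_j\le b}x_j^2\le b\le2/m .$$

**All amalgamations, $r=2$.** Let $q=\lfloor m/8\rfloor+1$. For a scalar $x\in[0,b]$, apply Lemma 11 to $t=1-e^{-x/b}$ and output

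$$\tilde x=-b\log\max\{1-\hat t,\ e^{-1}\}.$$

This is a channel with $\Theta=\{a/b\mid a=0,\dots,4(q-1)\}$, and $|\Theta|\le m/2+1$. Since $1-t\ge e^{-1}$, we have $|\tilde x-x|\le eb\,|\hat t-t|$. Since $t\le x/b$, it follows that $\mathbb E(\tilde x-x)^2\le Cbx/q^2$. Summing over the parts of a composition gives

$$\mathbb E\|\widetilde X-x\|_2^2\le Cb/q^2\le Cm^{-3}.$$

**All amalgamations, $r=1$.** We prove (3). Property (ii) then follows by taking $s=d+1$, because $\log((d+1)/m)\le2\log(d/m)$.

Let $K=\lceil\log_2(2s/m)\rceil$, so that $K+1\le4\log_2(s/m)$. If $m<8(K+1)$, a constant kernel satisfies (3). Otherwise put

$$q=\Big\lfloor\frac m{8(K+1)}\Big\rfloor,\qquad\lambda_k=2^k/b\quad(0\le k\le K).$$

Note that $\lambda_K\ge s$. For a scalar $x\in[0,b]$, write $y_k=\lambda_kx$ and $u_k=e^{-y_k}$. With $H(y)=(1-e^{-y})^2$, define the probabilities

$$w_0=H(y_1),\qquad w_k=H(y_{k+1})-H(y_k)\quad(0<k<K),\qquad w_K=1-H(y_K).$$

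Each $w_k$ is a polynomial of degree at most $4$ in $u_k$, and

$$w_k\le4y_k^2\quad(k<K),\qquad w_k\le2e^{-y_k}\quad(k>0). \tag{6}$$

Draw $k$ with probability $w_k$, apply Lemma 11 to $t=1-u_k$, and output

$$\tilde x=-\lambda_k^{-1}\log\hat u,\qquad\text{where }\hat u=\max\{1-\hat t,\ 1/q\}.$$

This is a channel with $\Theta=\{a\lambda_k\mid a=0,\dots,4q,\ k=0,\dots,K\}$. Its size satisfies $|\Theta|\le4q(K+1)+1\le m/2+1$.

If $x=0$, then $\hat t=0$ and $\tilde x=0$ almost surely. Suppose that $x>0$, and condition on $k$. We have $|\hat u-u_k|\le|\hat t-t|+1/q$, so $\mathbb E(\hat u-u_k)^2\le19^2/q^2$. Because $\hat u\ge1/q$,

$$\Big|\log\frac{\hat u}{u_k}\Big|\le\frac{|\hat u-u_k|}{\min\{\hat u,u_k\}}\le\frac{|\hat u-u_k|+q(\hat u-u_k)^2}{u_k}.$$

The conditional mean of $|\tilde x-x|$ is therefore at most $380\,e^{y_k}/(q\lambda_k)$. Averaging over $k$, and using (6) for $k=K$, gives

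$$\mathbb E|\tilde x-x|\le\frac{380}q\Big(x\sum_{k<K}\frac{w_ke^{y_k}}{y_k}+\frac2s\Big).$$

By (6), a summand with $y_k\le1$ is at most $4ey_k$. A summand with $y_k>1$ has $k>0$, since $y_0\le1$, and so it is at most $2/y_k$. The $y_k$ double at each step, so the sum is at most $8e+4$. Thus

$$\mathbb E|\tilde x-x|\le\frac Cq\Big(x+\frac{\mathbf 1\{x>0\}}s\Big).$$

Summing over the parts and using $1/q\le16(K+1)/m$ proves (3). □

### A.3. Proof of Proposition 7

Write $B=5000a$, where $a=m$ for $\mathcal P_{\rm all}$ and $a=1$ otherwise. Choose a maximal subset of $\{0,\dots,B-1\}^{2m}$ whose pairwise $\ell_1$ distances exceed $2m$. A lattice ball of radius $2m$ has at most $2^{2m}\binom{4m}{2m}\le64^m$ points. The subset therefore has at least $(B^2/64)^m$ elements.

With $L=2mB$, map each element $z$ to

$$x=L^{-1}\Big(L-\sum_iz_i,\ z_1,\dots,z_{2m},\ 0,\dots,0\Big)\in\Delta^d .$$

Any two of these compositions satisfy the distance bounds in the statement, the second by the Cauchy–Schwarz inequality.

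On these points, each $p\in\mathcal P$ is a function of the block sums of a partition of $\{0,\dots,2m\}$ into at most $m+1$ blocks. At most $(8a)^m$ partitions are needed:

- For $\mathcal P_{\rm sel}$ and $\mathcal P_{\rm con}$, the partition is specified by a set of indices or of cuts. There are at most $2^{2m+1}\le8^m$ choices.
- For $\mathcal P_{\rm all}$, we may refine to exactly $m+1$ blocks. Choosing the least element of each block and then assigning the other $m$ indices gives at most $\binom{2m+1}{m+1}(m+1)^m\le(8m)^m$ choices.

For each partition, the vector of block sums takes at most $\binom{L+m}m\le(9B)^m$ values. Hence at most $(72aB)^m$ homogeneous linear equations ensure that a signed measure on our points has zero image under every $p\in\mathcal P$.

Since $B^2/64>72aB$, there is a nonzero solution. Its total mass is zero. Its normalized positive and negative parts are equivalent and have disjoint supports, as required. □

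### A.4. Proof of Proposition 8

We first construct concentrated distributions whose Laplace transforms are rational of low degree.

**Lemma 12.** *For each $\eta\in(0,1)$ there is an integer $C_\eta$ with the following property. For every integer $q\ge1$ and every $y_*\in[1,2]$, there is a positive random variable $V$ with a density of the form $\sum_{a=1}^{C_\eta q}c_ae^{-ay}$ such that*

$$\mathbb E\big[(1+V)\,\mathbf 1\{|V-y_*|>1/(4q)\}\big]\le\eta .$$

*Proof.* Write $u_*=e^{-y_*}=\sin^2\phi_*$, where $0.37<\phi_*<0.66$. For an integer $R\ge1$, define a nonnegative polynomial $f$ on $[0,1]$, of degree at most $R-1$, by

$$f(\sin^2\phi)=F_R(\phi-\phi_*)+F_R(\phi+\phi_*).$$

On $[\phi_*,\phi_*+1/(2R)]$, both $F_R(\phi-\phi_*)$ and $\sin2\phi$ are at least $1/2$. Hence $\int_0^1f\ge1/(8R)$. The identity $\sin^2\phi-u_*=\sin(\phi-\phi_*)\sin(\phi+\phi_*)$ and (5) give

$$f(u)\le\frac2{R^2(u-u_*)^2}.$$

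Let $U$ have density proportional to $f$, and set $V=-\log U$. The density of $V$ is a linear combination of $e^{-y},\dots,e^{-Ry}$. If $|V-y_*|>1/(4q)$, then $|U-u_*|\ge1/(40q)$. The expectation in the statement is therefore at most

$$\frac{16}R\int_{u\in(0,1),\ |u-u_*|\ge1/(40q)}\frac{1+|\log u|}{(u-u_*)^2}\,du\le\frac{Cq}R .$$

Here the range $u\le u_*/2$ contributes a bounded amount to the integral, and $1+|\log u|\le4$ elsewhere. Take $R=C_\eta q$ with $C_\eta\ge C/\eta$. □

**Step 1: Random communities.** Fix $A=1024$ and $\eta=A^{-2}$. Let $K,q\ge1$ be integers, chosen in Step 4, such that

$$12A^3q\,2^K\le d. \tag{7}$$

There are $M=Kq$ *types* $\alpha=(k,i)$, where $0\le k<K$ and $1\le i\le q$. Let $V_i$ be given by Lemma 12 with $y_*=1+(i-\frac12)/q$. Then $\mathbb EV_i\le3$.

For $\omega\in\{0,1\}^M$, generate $W\in[0,\infty)^d$ as follows, with all draws independent.

1. For each type $\alpha=(k,i)$, create $N_\alpha$ particles, where $N_\alpha$ is geometric on $\{0,1,\dots\}$ with mean $\omega_\alpha A2^k$.
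2. Give each such particle a size distributed as $2^{-k}V_i$ and a uniform location in $\{1,\dots,d\}$.
3. Let $W_j$ be the total size at location $j$.

With $\tau=24AM$, let $P_\omega$ be the law of

$$X=\frac{(\tau,W_1,\dots,W_d)}{\tau+\|W\|_1}\in\Delta^d .$$

Let $\Omega\subset\{0,1\}^M$ be a maximal set whose pairwise Hamming distances exceed $M/4$. By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of the cube. Hence $|\Omega|\ge e^{M/8}$.

**Step 2: Two equivalent mixtures.** Write $n=m+1$. Fix an amalgamation $p_\sigma$, and let $\beta_l$ be the fraction of $\{1,\dots,d\}$ that $\sigma$ sends to $l$. A geometric variable with mean $\bar N$ has generating function $z\mapsto(1+\bar N(1-z))^{-1}$. Since $\sum_l\beta_l=1$, for $\theta\in[0,\infty)^n$ we obtain

$$\mathbb E_\omega\exp\Big(-\sum_{j=1}^d\theta_{\sigma(j)}W_j\Big)=\prod_\alpha L_\alpha^{-\omega_\alpha}, \tag{8}$$

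where

$$L_\alpha=\sum_{l=0}^m\beta_l\Big(1+A2^k\big(1-\mathbb Ee^{-\theta_l2^{-k}V_i}\big)\Big)\ge1 .$$

Define the polynomial

$$g(t)=\prod_{k=0}^{K-1}\prod_{a=1}^{C_\eta q}(t+2^ka),$$

which has degree $C_\eta M$. By Lemma 12, $\mathbb Ee^{-t2^{-k}V_i}$ is a linear combination of the functions $(t+2^ka)^{-1}$. Therefore

$$L_\alpha=\sum_{l=0}^mv_l\,g_\alpha(\theta_l),\qquad v_l=\beta_l/g(\theta_l),$$

where each $g_\alpha$ is a polynomial of degree at most $C_\eta M$ that does not depend on $\sigma$. Multiplying (8) by $\prod_\alpha L_\alpha$, a factor that does not depend on $\omega$, gives

$$\Psi_\omega(v,\theta)=\prod_{\alpha:\,\omega_\alpha=0}\ \sum_{l=0}^mv_l\,g_\alpha(\theta_l).$$

Regard $\Psi_\omega$ as a polynomial in $2n$ free variables. It has total degree at most $M$ in $v$ and at most $C_\eta M^2$ in $\theta$. It is also invariant under permutations of the pairs $(v_l,\theta_l)$. The dimension of the space of such polynomials is the number of orbits of monomials, which we now bound.

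Each orbit has a representative whose $\theta$-exponents are nondecreasing. Adding $0,1,\dots,n-1$ to these exponents and permuting them produces $n!$ distinct tuples with sum at most $C_\eta M^2+\binom n2$. Different nondecreasing sequences produce different tuples. The number of such sequences is thus at most

$$\frac1{n!}\binom{C_\eta M^2+\binom n2+n}{n}\le\frac{(C_\eta M^2+n^2)^n}{(n!)^2}.$$

There are $\binom{M+n}n$ choices of the $v$-exponents. With $\kappa=M/n$ and $n!\ge(n/e)^n$, the dimension is at most

$$\big(e^3(\kappa+1)(C_\eta\kappa^2+1)\big)^n .$$

There is a universal integer $\kappa_0$ such that this is less than $e^{\kappa n/8}=e^{M/8}$ whenever

$$M\ge\kappa_0n. \tag{9}$$

Assume (9). Then $\sum_{\omega\in\Omega}\gamma_\omega\Psi_\omega=0$ for some nonzero real vector $\gamma$. The same linear relation holds among the transforms (8), for every $\sigma$ and $\theta$. Setting $\theta=0$ gives $\sum_\omega\gamma_\omega=0$. After rescaling $\gamma$,

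$$P=\sum_\omega\gamma_\omega^+P_\omega\qquad\text{and}\qquad Q=\sum_\omega\gamma_\omega^-P_\omega$$

are probability measures. By uniqueness of Laplace transforms, for each $\sigma$ the block sums of $W$ have the same joint law under both mixtures. Since $p_\sigma(X)$ is a function of these block sums, $P$ and $Q$ are $\mathcal P_{\rm all}$-equivalent.

**Step 3: The mixtures are far apart.** We show that a Lipschitz function of $W$ approximately recovers $\omega$. The open intervals

$$I_\alpha=\Big(2^{-k}\big(1+\tfrac{i-1}q\big),\ 2^{-k}\big(1+\tfrac iq\big)\Big)$$

are disjoint. Define

$$G_\alpha(W)=\min\Big\{1,\ q\sum_{j=1}^d\operatorname{dist}(W_j,\mathbb R\setminus I_\alpha)\Big\}.$$

By disjointness, the map $w\mapsto(\operatorname{dist}(w,\mathbb R\setminus I_\alpha))_\alpha$ is $1$-Lipschitz into $\ell_1$. Hence

$$\|G(W)-G(W')\|_1\le q\|W-W'\|_1. \tag{10}$$

Also, $q\sum_\alpha\operatorname{dist}(w,\mathbb R\setminus I_\alpha)\le w$ for every $w\ge0$.

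Call a particle of type $(k,i)$ and size $2^{-k}V$ *good* if it is alone at its location and $V$ is within $1/(4q)$ of $1+(i-\frac12)/q$. Otherwise call it *bad*. Let $J_\alpha$ be the sum of $2^{-k}(1+V)$ over the bad particles of type $\alpha$, and let $J=\sum_\alpha J_\alpha$.

A good particle of type $\alpha$ adds at least $2^{-k}/4$ to the second argument of the minimum defining $G_\alpha$, and adds nothing for other types. Thus, if $\omega_\alpha=1$,

$$1-G_\alpha(W)\le\mathbf 1\{N_\alpha<2^{k+2}\}+J_\alpha .$$

The types with $\omega_\alpha=0$ receive contributions only from locations at which every particle is bad. Their values $G_\alpha(W)$ therefore sum to at most $J$. Altogether,

$$\|G(W)-\omega\|_1\le\sum_{\alpha:\,\omega_\alpha=1}\mathbf 1\{N_\alpha<2^{k+2}\}+2J. \tag{11}$$

When $\omega_\alpha=1$, each value of $N_\alpha$ has probability at most $1/(A2^k)$. So each indicator in (11) has mean at most $4/A$.

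To bound $\mathbb EJ$, let $N=\sum_\alpha N_\alpha$, so that $\mathbb EN\le Aq2^K$. Given the counts, a particle shares its location with probability at most $N/d$, independently of its size. Moreover,

$$\mathbb EN_\alpha^2=\mathbb EN_\alpha+2(\mathbb EN_\alpha)^2\le3(\mathbb EN_\alpha)^2,$$

which gives $\mathbb E[N_\alpha N]\le3\,\mathbb EN_\alpha\,\mathbb EN$. By Lemma 12 and (7),

$$\mathbb EJ\le\sum_\alpha2^{-k}\,\mathbb E\Big[N_\alpha\Big(\eta+\frac{4N}d\Big)\Big]\le AM\Big(\eta+\frac{12Aq2^K}d\Big)\le\frac{2M}A .$$

The mean of (11) is consequently at most $8M/A=M/128$. We also have $\mathbb E\|W\|_1\le3AM=\tau/8$. By Markov's inequality, the event

$$E_\omega=\big\{\|G(W)-\omega\|_1\le M/16,\ \ \|W\|_1\le\tau\big\}$$

has $P_\omega$-probability at least $3/4$. We regard $E_\omega$ as a subset of $\Delta^d$, using $W_j=\tau X_j/X_0$.

Take any coupling of $X\sim P$ and $X'\sim Q$. With probability at least $1/2$, we have $X\in E_\omega$ and $X'\in E_{\omega'}$ for some $\omega,\omega'\in\Omega$ with $\gamma_\omega>0>\gamma_{\omega'}$. On this event $\omega\ne\omega'$, so (10) gives $\|W-W'\|_1\ge M/(8q)$. On the same event $X_0,X_0'\ge1/2$, and hence

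$$\|W-W'\|_1\le\frac\tau{X_0}\sum_{j\ge1}|X_j-X_j'|+\frac{\tau(1-X_0')}{X_0X_0'}|X_0-X_0'|\le2\tau\|X-X'\|_1 .$$

It follows that

$$D_1(P,Q)\ge\frac M{32q\tau}=\frac1{768Aq}. \tag{12}$$

**Step 4: Choice of parameters.** Put $C_1=24A^3\kappa_0$ and $C_*=4C_1^2$. For $d\ge C_*m$, take

$$K=\Big\lfloor\log_2\frac d{C_1m}\Big\rfloor\ge\frac12\log_2\frac dm,\qquad q=\Big\lceil\frac{\kappa_0n}K\Big\rceil\le2\kappa_0m .$$

Then (7) and (9) hold, and $1/q\ge\frac12\min\{1,K/(\kappa_0n)\}$. Substituting in (12) proves the proposition. □

### A.5. Proof of Theorems 3 and 4

Let $P,Q$ be equivalent, and take a kernel from Proposition 6. The two output laws coincide, so the triangle inequality for $D_r$ gives

$$D_r(P,Q)\le\mathbb E_P\|X-\widehat X\|_r+\mathbb E_Q\|X-\widehat X\|_r .$$

Property (ii) yields the upper bounds in Theorem 3. Inequality (3), together with $D_1\le2$, yields the upper bound in Theorem 4.

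Proposition 7 gives every lower bound in Theorem 3 except the last. It gives the last one too when $2m\le d<C_*m$, and Proposition 8 covers $d\ge C_*m$.

For the lower bound in Theorem 4, apply Theorem 3 on $\Delta^{s-1}$ and append zeros. Equivalence and distances are preserved, and $\log(s/m)\le2\log((s-1)/m)$. □

### A.6. Proof of Corollary 9

Let $\xi=\mu(X)-\mathbb E[\mu(X)\mid Z]$, which is a bounded function of $X$. By (1), the sufficiency gap equals $\mathbb E\|\xi\|^2$. Also by (1), stationarity gives $\mathbb E[\xi\mid Z,p(X)]=0$. Hence $\mathbb E[\xi\mid p(X)]=0$ for all $p\in\mathcal P$.

For $g\in\mathcal H_{\mathcal Y}$, the signed measure $\langle\xi,g\rangle\,dP_X$ thus has zero image under every $p\in\mathcal P$. Either it vanishes, or its normalized positive and negative parts are equivalent. Drawing $\widehat X$ from $X$ as in Proposition 6, we obtain from (i) that

$$\mathbb E\big[\langle\xi,g\rangle\langle\mu(\widehat X),g\rangle\big]=0 .$$

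Summing over an orthonormal basis gives $\mathbb E\langle\xi,\mu(\widehat X)\rangle=0$. By (ii) and Theorem 3,

$$\mathbb E\|\xi\|^2=\mathbb E\langle\xi,\mu(X)-\mu(\widehat X)\rangle\le C\Lambda\,\rho_r(\mathcal P)\,\big(\mathbb E\|\xi\|^2\big)^{1/2},$$

which proves the bound.

For sharpness, take $P,Q$ from Proposition 7 and put $\delta=1/(B\sqrt{2m})$. With probability $1/2$, let $Y=\Lambda\delta/2$ and $X\sim P$. Otherwise let $Y=-\Lambda\delta/2$ and $X\sim Q$. Use the linear kernel for $Y$. A version of the regression function is

$$\mu(x)=\Lambda\big(\delta/2-\min\{\delta,\operatorname{dist}(x,\operatorname{supp}P)\}\big),$$

where the distance is Euclidean, and this function is $\Lambda$-Lipschitz. The response is independent of every $p(X)$, so the constant reduction is stationary. Its gap is $\Lambda^2\delta^2/4=\Lambda^2/(8B^2m)$, which has the stated order in each case. □

### A.7. Proof of Corollary 10

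Let $\mathcal V\subset C(\Delta^d)$ be the space of sums $\sum_pg_p\circ p$. By the Hahn–Banach and Riesz theorems, the distance from $f$ to $\mathcal V$ is the supremum of $\int f\,d\nu$ over signed measures $\nu$ that annihilate $\mathcal V$ and have total variation norm at most $1$.

These measures are exactly the differences $(P-Q)/2$ of equivalent laws. Indeed, $\mathcal V$ contains the constants, so $2\nu^+$ and $2\nu^-$ have equal mass, at most $1$. Adding a common measure makes both of them probability measures, which are equivalent because $\nu$ annihilates $\mathcal V$. The converse is immediate.

Taking the supremum over $1$-Lipschitz $f$ and applying Kantorovich–Rubinstein duality gives $\rho_r(\mathcal P)/2$. □
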